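# Complexity of the Spin Glass Metastate at Large Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of the metastate is the mutual information between the spins in a window and the couplings far from it, given the nearer couplings. We determine its order of magnitude for an Ising spin glass on a $d$-dimensional lattice with $z$ spins per site, when $z\to\infty$ is taken before the lengths grow. The couplings are Gaussian, on-site and nearest-neighbour, with a positive definite matrix of variances. The field is zero and $0<T<T_c$. We prove that the complexity divided by $z$ lies between two constant multiples of the electrostatic capacity between the window and the distant region. For $d\ge3$ and a window of size $\ell$ it is thus of order $\ell^{d-2}$, in contrast with the law $\ell^{d-4}$ inferred in high dimensions from the Gaussian propagators around the Parisi solution. For $d\le2$ it tends to zero as the distant region recedes. The proof uses Lopatto's recent theorem that the support of the Parisi measure is an interval.

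## 1. Introduction

The equilibrium state of a spin glass in a finite region may depend on couplings that lie arbitrarily far away. In the droplet picture [1] this dependence dies out, and a single pair of states is seen. In the picture drawn from the Parisi solution of the Sherrington-Kirkpatrick (SK) model [2] it persists, and a window can display many states. How many is a basic quantitative question about replica symmetry breaking in finite dimensions.

The usual tool for such questions is the replica field theory. Its Gaussian fluctuations around the Parisi solution were worked out by De Dominicis, Kondor and Temesvári [3]. Pimentel and De Dominicis [4] rewrote the theory in terms of replicon, anomalous and longitudinal fields, with a view to computing correlations within and between states. The most singular propagator behaves as $1/p^4$ at small momentum.

The dependence on distant couplings is described by the metastate [5, 6]. Read [7] identified the $1/p^4$ propagator with a correlation function of the metastate-averaged state, which then decays as $|x|^{-(d-\zeta)}$, with $\zeta=4$ in high dimensions. He argued that the logarithm of the number of states distinguishable in a window of size $\ell$ is of order $\ell^{d-\zeta}$. Höller and Read [8] and Read [9] made this count precise as a mutual information, called complexity, and bounded it by the surface $\ell^{d-1}$ for short-range models. The complexity of the metastate-averaged state is the sum of that of a typical Gibbs state and that of the metastate itself. We know of no rigorous determination of their growth in a model with continuous replica symmetry breaking.

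The closest earlier calculations concern interfaces. Franz, Parisi and Virasoro [10] found, with replicas, a cost $\ell^{d-5/2}$ for an overlap interface between two copies that both adapt to the constraint. Franz and Toninelli [11] bounded the cost of overlap profiles by interpolation in models with long but finite range.

In this article we determine the order of the complexity of the metastate in the limit of large coordination, about which the field theory is expanded. We work in zero field, at any positive temperature below the transition. The complexity is comparable to a capacity, so its exponent for $d\ge3$ is $d-2$. In this limit, therefore, the count of states is not governed by the $1/p^4$ propagator. We make no claim at fixed coordination.

The lower bound comes from a Guerra-Talagrand interpolation [12, 13] for a Franz-Parisi potential [14], in which one replica is a quenched reference. For the upper bound we grow two configurations, in two samples that differ far away, and steer the second towards the first inside a shrinking region. The growth combines the incremental algorithms of Subag and Montanari [15] with noise of the kind used in stochastic localization [16]. We analyse it by Bolthausen's conditioning [17]. A gauge transformation and log-concavity then carry the estimate over to the exact Gibbs measure. Related uses of gauge transformations and concavity appear in [18].

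Section 2 defines the model and states the theorem. Section 3 collects the properties of the Parisi solution that we need. Section 4 proves the lower bound. Section 5 constructs the two configurations, and Section 6 estimates the cost of steering, which gives the upper bound. Section 7 concludes.

## 2. Spin Glass Model

Each site $x$ of the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$ carries $z$ spins $\sigma_{xi}=\pm1$. The Gibbs measure is

$$G_J(\sigma)=\frac{e^{H(\sigma)}}{Z},\qquad H(\sigma)=\frac\beta2\,\sigma\cdot J\sigma , \tag{1}$$

and $\langle\cdot\rangle_J$ denotes its average. The symmetric matrix $J$ has centred Gaussian entries, independent up to symmetry. The variance of $J_{xi,yj}$ is $K_{xy}/z$. It is doubled on the diagonal, which does not affect $G_J$. We take

$$K_{xx}=1-2d\kappa,\qquad K_{xy}=\kappa\ \text{ for neighbours},\qquad 0<\kappa<\frac1{4d}, \tag{2}$$

and $K_{xy}=0$ otherwise. Thus $K$ is stochastic and positive definite, and the transition is at $\beta=1$. In terms of the local overlaps $Q_x(\sigma,\sigma')=z^{-1}\sum_i\sigma_{xi}\sigma'_{xi}$,

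$$\mathbb E\,H(\sigma)H(\sigma')=\frac{z\beta^2}{2}\sum_{x,y}K_{xy}Q_xQ_y . \tag{3}$$

Write $|x|$ for the maximum norm and $\Lambda_R=\{|x|\le R\}$. The window is $W=\Lambda_\ell$. Let $J_{\rm in}$ be the couplings with both ends in $\Lambda_R$, and $J_{\rm out}$ the others. With $\sigma$ drawn from $G_J$, the complexity of the metastate at scales $\ell,R,L$ is the conditional mutual information

$$I_z=I(\sigma_W;J_{\rm out}\mid J_{\rm in})=\mathbb E\,D\big(G_J^W\,\big\|\,\mathbb E[G^W_J\mid J_{\rm in}]\big). \tag{4}$$

Here $G^W_J$ is the marginal in the window and $D$ is relative entropy.

We compare $I_z$ with the capacity

$$\mathrm{Cap}=\min\Big\{\sum_{\langle xy\rangle}(U_x-U_y)^2:\ U=1\text{ on }W,\ U=0\text{ outside }\Lambda_R\Big\}. \tag{5}$$

For $R\ge3\ell$ it has the classical orders of magnitude

$$\mathrm{Cap}\asymp \ell^{d-2}\quad(d\ge3),\qquad \mathrm{Cap}\asymp\frac1{\ln (R/\ell)}\quad(d=2),\qquad \mathrm{Cap}\asymp\frac1R\quad(d=1). \tag{6}$$

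**Theorem.** *Let $d\ge1$, $\beta>1$ and $0<\kappa<1/(4d)$. There are $c,C>0$, depending only on $d,\beta,\kappa$, such that in the zero-field model (1), (2), for all integers $\ell\ge1$, $R\ge3\ell$ and $L\ge2R+2$,*

$$c\,\mathrm{Cap}\ \le\ \liminf_{z\to\infty}\frac{I_z}{z}\ \le\ \limsup_{z\to\infty}\frac{I_z}{z}\ \le\ C\,\mathrm{Cap}. \tag{7}$$

Below, $c$ and $C$ denote constants of this kind, which may change from line to line.

Both bounds use the following transport inequality [19]. If $\nu$ has a log-concave density with respect to a standard Gaussian measure, then for every probability measure $\nu^*$ and every Lipschitz function $f$,

$$|\mathbb E_{\nu^*}f-\mathbb E_\nu f|\le \mathrm{Lip}(f)\sqrt{2D(\nu^*\|\nu)} . \tag{8}$$

## 3. Parisi's Solution

For a step function or a distribution function $\gamma:[0,1]\to[0,1]$, let $\Phi_\gamma(w,x)$ sol$$\partial_w\Phi_\gamma+\frac{\beta^2}2\big(\Phi_\gamma''+\gamma(w)\Phi_\gamma'^2\big)=0,\qquad\Phi_\gamma(1,x)=\ln2\cosh x . \tag{9}$$

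Primes on $\Phi$ are derivatives in $x$. The limit of $\mathbb E\ln Z$ per spin in the SK model is [12, 13]

$$\mathcal P=\min_\gamma\Big[\Phi_\gamma(0,0)-\frac{\beta^2}2\int_0^1\gamma(w)\,w\,dw\Big], \tag{10}$$

where the minimum is over distribution functions. Let $\alpha(w)=\mu([0,w])$ be the minimizer, and put $\Phi=\Phi_\alpha$. For a Brownian motion $B$, define

$$dX_w=\beta^2\alpha(w)M_w\,dw+\beta\,dB_w,\qquad X_0=0,\qquad M_w=\Phi'(w,X_w). \tag{11}$$

Then $dM_w=\beta\Phi''\,dB_w$. We set

$$\Gamma(w)=\mathbb EM_w^2,\qquad\chi(w)=\mathbb E\,\Phi''(w,X_w). \tag{12}$$

Itô's formula gives $\Gamma'=\beta^2\mathbb E\Phi''^2$ and $\Gamma''=\beta^4\mathbb E(\Phi'''^2-2\alpha\Phi''^3)$. By Girsanov's theorem, the law of $X$ on $[0,w]$ has density

$$\exp\int_{[0,w]}\big[\Phi(w,X_w)-\Phi(s,X_s)\big]\mu(ds) \tag{13}$$

with respect to the law of $\beta B$.

We use three known results.

* Uniformly over distribution functions $\gamma$, one has $|\Phi_\gamma'|\le1$, $c/\cosh^2x\le\Phi_\gamma''\le1$ and $|\Phi_\gamma'''|\le C$. The functions $\Phi_\gamma$ and $\Gamma$ depend continuously on the measure. For the minimizer, $\Gamma(w)=w$ on the support of $\mu$ [20].
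* The function $\mathcal P$ is differentiable in $\beta$, with derivative $\frac\beta2(1-\int w^2d\mu)$ [21].
* For every $\beta>1$, the support of $\mu$ is an interval $[0,q]$ with $0<q<1$. This is the theorem of Lopatto [22].

For $w\ge q$ one has $\alpha=1$ and $\Phi=\ln2\cosh x+\beta^2(1-w)/2$. We use these expressions to continue (11) and (12) to all $w\ge q$. In that range $M_w=\tanh X_w$ and $\chi=1-\Gamma$.

**Lemma.** *The function $\Gamma'$ is Lipschitz, nonincreasing, and equal to $1$ on $[0,q]$. In particular $\Gamma(w)\le w$. Moreover,*

$$\Gamma'(w)\le e^{(1-w)/2},\qquad \chi(w)\le e^{(1-w)/2}, \tag{14}$$

$$\mathcal P=\beta^2\int_0^\infty\Big[\chi-\tfrac12(1-\Gamma')(1-\Gamma)\Big]dw . \tag{15}$$

*Proof.* The Lipschitz property and the value on $[0,q]$ follow from the facts above. By (13), $X_q$ has density $\rho(x)\cosh x$. The function $\rho$ is even, and it is log-concave by Prékopa's theorem, because $\Phi(s,\cdot)$ is convex.

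For $w=q+s/\beta^2$, the density of $X_w$ is $e^{-s/2}\cosh x$ times the convolution of $\rho$ with a Gaussian of variance $s$. Hence, for $j=1,2$,

$$\mathbb E\,\mathrm{sech}^{2j}X_w=e^{-s/2}\,\mathbb E\,(\rho*\mathrm{sech}^{2j-1})(B_s).$$

The convolution is even and log-concave, so the last expectation is nonincreasing in $s$. This proves the monotonicity and (14).

For $w\ge q$, Itô's formula gives

$$\mathbb E\Phi(w,X_w)=\Phi(0,0)+\frac{\beta^2}2\int_0^w\alpha\Gamma,\qquad \mathbb EX_wM_w=\beta^2\int_0^w(\alpha\Gamma+\chi).$$

Subtracting, and using (10) and $\Gamma(s)=s$ on $[0,q]$, we find

$$\mathcal P=\mathbb E[\ln2\cosh X_w-X_wM_w]+\beta^2\int_0^w\chi-\frac{\beta^2}2\int_q^w(1-\Gamma)+\frac{\beta^2}4(1-q)^2 .$$

The first term is the mean entropy of a spin with magnetization $M_w$, and it vanishes as $w\to\infty$. Since $\int_q^\infty\Gamma'(1-\Gamma)=(1-q)^2/2$, we obtain (15). ∎

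As a quadratic form, $K$ lies between the projection on the constants and the identity, and all three agree on the constants. By Gaussian comparison, $\mathbb E\ln Z$ lies between the values for $|\Lambda|$ independent SK models of $z$ spins and for one SK model of $z|\Lambda|$ spins. Therefore

$$\lim_{z\to\infty}z^{-1}\mathbb E\ln Z=|\Lambda|\,\mathcal P . \tag{16}$$

Convexity allows us to differentiate (16) in $\beta$. This gives $|\Lambda|^{-1}\sum K_{xy}\mathbb E\langle Q_xQ_y\rangle_J\to\int w^2d\mu$. By $K\le1$ and translation invariance,

$$\liminf_{z\to\infty}\mathbb E\langle Q_x^2\rangle_J\ \ge\ \int w^2d\mu=:2q_1^2>0 . \tag{17}$$

## 4. Lower Bound: A Quenched Reference Replica

We resample a small part of the distant couplings. We show that a replica of the new sample pays a Dirichlet energy to resemble an equilibrium configuration of the old one. Since little has been resampled, (8) converts this cost into information with the loss of only a constant factor.

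**1. Split the Hamiltonian.** Let $U$ be the minimizer in (5), and put $j_x=\sum_{y\sim x}(U_x-U_y)$. Then $j\ge0$ on $W$, $-2d\le j\le0$ outside $\Lambda_R$, and $j=0$ elsewhere. Both the positive and the negative part of $j$ have total mass $\mathrm{Cap}$. Set

$$\epsilon_x=\frac{(-j_x)_+}{4d}\le\frac12 .$$

By (3), $H$ has the law of a sum of independent pieces $H_e$ with covariance $\frac{z\beta^2}2\lambda_eQ_e^2$. Here $Q_e$ is the average of $Q_x$ over the sites of $e$. There are three kinds of pieces:

* one for each edge, with $\lambda_e=4\kappa$;
* a *kept* piece at each site, with $\lambda_e=(1-4d\kappa)(1-\epsilon_x)$;
* a *resampled* piece at each site, with $\lambda_e=(1-4d\kappa)\epsilon_x$.

For $x\in e$, let $\pi_x(e)$ be $\lambda_e$ divided by the number of sites of $e$, and let $\pi_x(e)=0$ otherwise. Then $\sum_e\pi_x(e)=1$.

In this section $H'$ is obtained from $H$ by replacing the resampled pieces with independent copies. Fix a possible overlap profile $u=(u_x)$, and let

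$$Z'_u(\sigma)=\sum_{\sigma':\,Q(\sigma,\sigma')=u}e^{H'(\sigma')} .$$

For an edge or a kept piece, write the average of $u$ over $e$ as $s_ev_e$, with $s_e=\pm1$ and $v_e\ge0$. For a resampled piece set $v_e=0$ and $s_e=1$.

**2. Interpolate.** Let $\hat\alpha$ be a step distribution function with values in $(0,1)$ on $[0,1)$. Take two independent Ruelle cascades with weights $p_a$ and $\tilde p_b$, both with overlap distribution $\hat\alpha$. We use their standard properties [23]. In particular, tilting by fields carried by the tree preserves the mean overlap distribution, and mean free energies are computed by the recursion (9).

For each spin and each piece containing it, take independent Brownian motions $B^{e,a}$ and $\tilde B^{e,b}$ that branch along the two trees. For a spin at $x$ define

$$X^a_w=\beta\sum_e\sqrt{\pi_x(e)}\,B^{e,a}_w,\qquad X'^a_w=\beta\sum_e\sqrt{\pi_x(e)}\,s_eB^{e,a}_{w\wedge v_e},$$

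$$\tilde X^b=\beta\sum_e\sqrt{\pi_x(e)}\,(\tilde B^{e,b}_1-\tilde B^{e,b}_{v_e}).$$

For $0<n<1$ let

$$\varphi(t)=\mathbb E\ln\sum_{a,\sigma}p_a\exp\Big[\sqrt t\,H(\sigma)+\sqrt{1-t}\,X_1^a\cdot\sigma+nf_t(\sigma,a)\Big], \tag{18}$$

$$f_t(\sigma,a)=\tilde{\mathbb E}\ln\sum_b\tilde p_b\sum_{\sigma':\,Q(\sigma,\sigma')=u}\exp\Big[\sqrt t\,H'(\sigma')+\sqrt{1-t}\,(X_1'^a+\tilde X^b)\cdot\sigma'\Big].$$

Here $\tilde{\mathbb E}$ averages over the second cascade and its fields. Thus $\varphi(1)=\mathbb E\ln\sum_\sigma e^{H(\sigma)}Z'_u(\sigma)^n$.

Put $g(Q,w)=Q^2-2wQ$. Gaussian integration by parts gives

$$\varphi'(t)=\frac{z\beta^2}4\sum_e\lambda_e\,\mathbb E\langle T_1+2nT_2+nT_3\rangle+O(n^2z|\Lambda|),$$

where

$$\begin{aligned}
T_1&=g(1,1)-g\big(Q_e(\sigma^1,\sigma^2),\,w\big),\\
T_2&=g(v_e,v_e)-g\big(Q_e(\sigma^1,\sigma'^2),\,s_e(w\wedge v_e)\big),\\
T_3&=g(1,1)-g\big(Q_e(\sigma'^1,\sigma''^1),\,\tilde w\vee v_e\big).
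\end{aligned}$$

The pairs $(\sigma^1,a^1)$ and $(\sigma^2,a^2)$ are two samples of the outer sum, with tree overlap $w$. The configurations $\sigma'^1,\sigma''^1$ are two samples of the inner sum attached to the first pair, with tree overlap $\tilde w$. The configuration $\sigma'^2$ is an inner sample attached to the second pair. The term $T_2$ is absent for resampled pieces.

Both $w$ and $\tilde w$ have distribution $\hat\alpha$, and $g(Q,w)\ge-w^2$. Hence

$$\frac{\varphi(1)-\varphi(0)}z\le-\frac{\beta^2}2\sum_{x,e}\pi_x(e)\Big[(1+n)\int_0^1\hat\alpha\, w\,dw+n\int_0^{v_e}\hat\alpha\, w\,dw\Big]+Cn^2|\Lambda| . \tag{19}$$

**3. Evaluate the one-spin problem.** Fix $x$, and put $\tau(w)=\sum_e\pi_x(e)(w\wedge v_e)$. Define a step function $\gamma$ on $[0,1]$ by

$$\gamma(\tau(w))=\hat\alpha(w)\ \text{ where }\tau'(w)>0,\qquad \gamma\big(\tau(1)+w-\tau(w)\big)=\hat\alpha(w)\ \text{ where }\tau'(w)<1 .$$

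It is a rearrangement of $\hat\alpha$. By Minkowski's inequality for mixed norms, exchanging two adjacent steps so that the smaller value comes first does not decrease $\Phi_\gamma(0,0)$. Thus

$$\Phi_\gamma(0,0)\le\Phi_{\hat\alpha}(0,0). \tag{20}$$

At $t=0$ we drop the constraint on $\sigma'$. A spin at $x$ then contributes $\Phi_\gamma(\tau(1),X'^a_1)$ to the resulting upper bound on $f_0$, and the spins decouple. Expansion in $n$ gives

$$\frac{\varphi(0)}z\le\sum_x\Big[\Phi_{\hat\alpha}(0,0)+n\,\hat{\mathbb E}\,\Phi_\gamma(\tau(1),X_1')+Cn^2\Big]. \tag{21}$$

The expectation $\hat{\mathbb E}$ refers to one branch, tilted by the density (13) for $\hat\alpha$. The remainder is uniform in $\hat\alpha$. Indeed, the second derivative in $n$ is bounded by the second moment of $\Phi_\gamma(\tau(1),X_1')$, and for every $n\in[0,1]$ the tilted $X'$ has bounded drift.

Let $\hat M$ and $\hat\Gamma$ be the quantities (11), (12) for $\hat\alpha$. Under $\hat{\mathbb E}$, the process $X'$ has drift $\beta^2\hat\alpha\hat M\sum_e\pi_x(e)s_e1_{w<v_e}$ and quadratic variation $\beta^2\tau$. With $N_w=\Phi_\gamma'(\tau(w),X'_w)$, Itô's formula gives

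$$\hat{\mathbb E}\,\Phi_\gamma(\tau(1),X'_1)=\Phi_\gamma(0,0)+\frac{\beta^2}2\sum_e\pi_x(e)\int_0^{v_e}\hat\alpha\,\Big[\hat\Gamma-\hat{\mathbb E}(\hat M_w-s_eN_w)^2\Big]dw . \tag{22}$$

The square in (22) produces the stiffness, since

$$\hat{\mathbb E}(\hat M_w\pm N_w)^2\ \ge\ c\,(w-\tau(w))=c\sum_{e'}\pi_x(e')(w-v_{e'})_+ . \tag{23}$$

To prove (23), work under the Wiener measure. The stopped paths $B^e_{\cdot\wedge v_e}$ determine $N_w$ and one part of $X$. The other part of $X$ is an independent Gaussian martingale, with variance $\beta^2(w-\tau(w))$ at time $w$. Condition on the stopped paths and on the bridge of this martingale on $[0,w]$. One standard Gaussian variable $\xi$ remains.

With probability at least $1/2$, the two conditioned parts of $X$ are bounded by $C$. For $|\xi|\le1$, the density (13) and $\Phi''_{\hat\alpha}(w,X_w)$ are then at least $c$. So $\hat M_w$ increases with $\xi$ at rate at least $c\sqrt{w-\tau(w)}$, while $N_w$ stays fixed. This proves (23).

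Now combine (19)-(23), let $\hat\alpha\to\alpha$, and use $\Gamma(w)\le w$. We obtain

$$\frac{\varphi(1)}z\le(1+n)|\Lambda|\mathcal P+Cn^2|\Lambda|-cn\sum_{x,e,e'}\pi_x(e)\pi_x(e')\int_0^{v_e}\alpha(w)(w-v_{e'})_+\,dw .$$

Put $\phi(v)=(|v|-q_1)_+$. The last integral is at least $\frac12\alpha(q_1)(\phi(v_e)-\phi(v_{e'}))_+^2$, and $\alpha(q_1)>0$. We retain only the pairs in which $e$ or $e'$ is the kept piece at $x$. With $\phi_x=\phi(u_x)$, this gives, for a constant $c_1>0$,

$$\frac{\varphi(1)}z\le(1+n)|\Lambda|\mathcal P+Cn^2|\Lambda|-nc_1\mathcal E(u), \tag{24}$$

$$\mathcal E(u)=\sum_{\langle xy\rangle}(\phi_x-\phi_y)^2+\sum_x\epsilon_x\phi_x^2 .$$

Let $V$ be a continuous function of the profile. By Jensen's inequality and the subadditivity of $y\mapsto y^n$,

$$n\,\mathbb E\Big\langle\ln\sum_ue^{zV(u)}Z_u'(\sigma)\Big\rangle_J\le\mathbb E\ln\sum_ue^{nzV(u)}\sum_\sigma e^{H(\sigma)}Z'_u(\sigma)^n-\mathbb E\ln Z .$$

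There are $(z+1)^{|\Lambda|}$ profiles, and each logarithm $\ln\sum_\sigma e^{H}Z_u'^n$ has Gaussian concentration on the scale $\sqrt z$. The sum over $u$ may therefore be replaced by a maximum outside the expectation, at a cost $o(z)$. Apply (16) and (24), let $z\to\infty$, divide by $n$, and let $n\to0$. The result is

$$\limsup_{z\to\infty}\frac1z\,\mathbb E\Big\langle\ln\sum_{\sigma'}e^{H'(\sigma')+zV(Q(\sigma,\sigma'))}\Big\rangle_J\le|\Lambda|\mathcal P+\max_u\big[V(u)-c_1\mathcal E(u)\big]. \tag{25}$$

**4. Convert the cost into information.** Take $V(u)=\theta\sum_{x\in W}j_xu_x^2$, and set

$$f(\sigma,J)=\ln\sum_{\sigma'}G_J(\sigma')e^{zV(Q(\sigma,\sigma'))}.$$

This function depends on $\sigma$ only through $\sigma_W$. For $\sigma$ drawn from $G_J$, Jensen's inequality and (17) give

$$\liminf z^{-1}\mathbb Ef(\sigma,J)\ge2\theta q_1^2\,\mathrm{Cap}. \tag{26}$$

On the other hand, $\sum_xj_x\phi_x=\sum_{\langle xy\rangle}(U_x-U_y)(\phi_x-\phi_y)$. The Cauchy-Schwarz inequality then yields

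$$\sum_{x\in W}j_x\phi_x\le\sqrt{(1+4d)\,\mathrm{Cap}\;\mathcal E(u)} .$$

Also $u_x^2\le q_1^2+2\phi_x$. The maximum in (25) is therefore at most $[\theta q_1^2+\theta^2(1+4d)/c_1]\,\mathrm{Cap}$. Choose $\theta=c_1q_1^2/(2+8d)$. For the couplings $J'$ of $H'$, with $\sigma$ still drawn from $G_J$, we find

$$\limsup z^{-1}\mathbb Ef(\sigma,J')\le\tfrac32\theta q_1^2\,\mathrm{Cap}. \tag{27}$$

Write $J=J^0+J^1$, where $J^1$ is the resampled part. It is independent of $J^0$ and lies outside $\Lambda_R$. By the chain rule,

$$I_z=I(\sigma_W;J^0_{\rm out},J^1\mid J_{\rm in})\ge I(\sigma_W;J^1\mid J^0).$$

As a function of the standard Gaussian coordinates of $J^1$, $f$ has squared Lipschitz constant at most $2z\beta^2\sum_x\epsilon_x\le Cz\,\mathrm{Cap}$. Apply (8) to the law of $J^1$ given $(\sigma_W,J^0)$, and average:

$$\mathbb Ef(\sigma,J)-\mathbb Ef(\sigma,J')\le\sqrt{Cz\,\mathrm{Cap}\;I_z}.$$

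Together with (26) and (27), this proves the lower bound in (7).

## 5. Upper Bound: Growth of Two Replicas

From now on $J'$ agrees with $J$ inside $\Lambda_R$ and has an independent copy of $J_{\rm out}$. Its Hamiltonian is $H'$.

The construction depends on *pinning times* $T_x\in[0,T_0]$, with $T_x=T_0$ on $W$, and on *tolerances* $F_x(s)>0$. We choose these in Section 6.

Take a mesh $\delta\le1$ and a final time $T_1>T_0$ that is a multiple of $\delta$. Step $k$ is the interval $[s_k,s_k+\delta)$, where $s_k=(k-1)\delta$. We call the pair $(x,k)$ *pinned* if $s_k<T_x$. Put

$$\zeta_1^2=\delta,\qquad\zeta_k^2=\delta-\Gamma(s_k)+\Gamma(s_{k-1})\ \ (k\ge2),\qquad t_x=\beta^2\sum_{k:\,s_k<T_x}\zeta_k^2 .$$

The Lemma gives $\zeta_k^2\ge0$. Also $\beta^2(T_x-1)\le t_x\le\beta^2(T_0+1)$.

**1. Replace the window by a noisy observation.** Let $Y_{xi}=t_x\sigma_{xi}+\sqrt{t_x}\,g_{xi}$, with independent standard Gaussians $g_{xi}$. Let $\nu$ be the law of $(J,\sigma,Y)$ when $\sigma$ is drawn from $G_J$.

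By the Bhattacharyya bound, the entropy of $\sigma_{xi}$ given $Y_{xi}$ is at most $e^{-t_x/2}$. The density of $Y$ given $J$ is $\langle e^{Y\cdot\sigma}\rangle_J$ times a factor that does not depend on $J$. Therefore, by the chain rule and Jensen's inequality,

$$I_z\le I(Y;J_{\rm out}\mid J_{\rm in})+z|W|e^{(1-T_0)/2}\le\mathbb E_\nu\Psi+z|W|e^{(1-T_0)/2}, \tag{28}$$

where

$$\Psi(Y,J)=\ln\langle e^{Y\cdot\sigma}\rangle_J-\mathbb E_{J'_{\rm out}}\ln\langle e^{Y\cdot\sigma}\rangle_{J'} .$$

**2. Fix the gauge.** The function $\Psi$ is unchanged by the transformation $J_{xi,yj}\to\sigma_{xi}J_{xi,yj}\sigma_{yj}$, $Y_{xi}\to\sigma_{xi}Y_{xi}$. Under $\nu$, the transformed couplings have density

$$2^{z|\Lambda|}\exp\big[H(\mathbf 1)-\ln Z\big]$$

with respect to their Gaussian law. This density is log-concave, since $\ln Z$ is convex in $J$. The transformed $Y$ is Gaussian and independent of the transformed couplings.

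In standard Gaussian coordinates, $\Psi$ has Lipschitz constant of order $\sqrt z$. By (8), any law $\nu^*$ of $(J,\sigma,Y)$ therefore satisfies

$$\mathbb E_\nu\Psi\le\mathbb E_{\nu^*}\Psi+C_*\sqrt{z\,D(\nu^*\|\nu)} . \tag{29}$$

The constant $C_*$ depends on $\beta$, $|\Lambda|$ and $T_0$, but not on $z$, $\delta$ or $T_1$. It thus suffices to estimate $\Psi$ under laws whose relative entropy per spin is arbitrarily small.

**3. Generate cavity fields.** We reveal $J$ and $J'$ on a finite list of vectors. Each vector is supported on one site, and is determined by what has been revealed and by auxiliary independent variables.

Let $\mathcal V$ be the span of the earlier vectors. Let $u$ be the next one, supported on $y$, and let $\tilde u$ be its component orthogonal to $\mathcal V$. Given the past, the compression of $J$ to $\mathcal V^\perp$ has the law of that of a fresh copy. Hence, on site $x$, the vectors

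$$J\tilde u\qquad\text{and}\qquad(K_{xy}/z)^{1/2}\,\|\tilde u\|\,g^u_x$$

have the same projection on $(\mathcal V+\mathbb Ru)^\perp$. Here the $g^u_x$ are standard Gaussian vectors, independent of each other and of the past. Their missing components are supplied by auxiliary variables. The same holds for $J'$, with the same $g^u_x$ if $x,y\in\Lambda_R$ and with independent ones otherwise.

In our list, the $i$-th entry of each vector will be a fixed bounded function of the variables already attached to spin $i$ of its site. These include the $i$-th entries of the earlier $g$'s. The entries are thus independent and identically distributed, and we write $\mathsf E$ for the expectation for one spin. Distinct vectors on one site will satisfy $\mathsf E\,uu'=0$. Vectors that vanish are omitted.

Define the cavity field $h_x(u)=(K_{xy}\mathsf Eu^2)^{1/2}g^u_x$, and extend it linearly in $u$. Define $h'_x$ in the same way for $J'$. By the law of large numbers, $\|u-\tilde u\|=o(\sqrt z)$. Also, the operator norm of $J$ has bounded moments. So if $u'$, supported on $x$, comes after $u$, then

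$$z^{-1}\,u'\cdot Ju\ \to\ \mathsf E[u'h_x(u)]\qquad\text{in }L^1 .$$

Moreover $z^{-1}u\cdot Ju\to0$, while $\mathsf E[uh_y(u')]=\mathsf E[uh_y(u)]=0$ by independence. Consequently, for every fixed linear combination $m$ of the list,

$$z^{-1}\mathbb EH(m)\to\beta\sum_x\mathsf E[m_xh_x(m)],\qquad z^{-1}\mathbb EH'(m)\to\beta\sum_x\mathsf E[m_xh'_x(m)] . \tag{30}$$

**4. Grow the two replicas.** Each spin carries two Brownian motions $B,B'$, which drive two solutions $(X,M)$ and $(X',M')$ of (11). Let $\Delta^k,\Delta'^k$ be the vectors of increments of $M,M'$ during step $k$, with $\Delta^0=\Delta'^0=0$.

Take independent standard Gaussian vectors $\eta^k,\eta'^k$. Let $\hat\eta^k_x=\eta^k_x$ if $(x,k)$ is pinned, and $\hat\eta_x^k=\eta_x'^k$ otherwise. For a spin at $x$ in step $k$, put

$$\sqrt\delta\,\xi=h_x(\Delta^{k-1})+\zeta_k\eta^k_x,\qquad\sqrt\delta\,\xi^\circ=h'_x(\Delta'^{k-1})+\zeta_k\hat\eta^k_x . \tag{31}$$

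By the choice of $\zeta_k$, both $\xi$ and $\xi^\circ$ are standard Gaussians. Let $\psi^\circ=1-\mathsf E\xi\xi^\circ$.

If $(x,k)$ is pinned and $\psi^\circ>F_x(s_k)$, we *steer*. We rotate $\xi^\circ$ towards $\xi$, in the plane that they span, until we reach a standard Gaussian $\xi'$ with $1-\mathsf E\xi\xi'=F_x(s_k)$. In all other cases $\xi'=\xi^\circ$. During the step we write $\psi_x(s)=1-\mathsf E\xi\xi'$.

The increments of $B$ and $B'$ over the step are $\sqrt\delta\,\xi$ and $\sqrt\delta\,\xi'$. We fill them in with auxiliary Brownian bridges of correlation $1-\psi_x$. Since $\Phi''>0$, induction gives $\mathsf E\Delta_x^k\Delta_x'^k\ge0$ and $\psi^\circ,\psi_x\in[0,1]$.

It remains to specify the list of part 3. Write

$$\Delta_x'^k=\varrho_x^k\Delta^k_x+\Delta_x^{\perp k},\qquad\mathsf E\,\Delta_x^k\Delta_x^{\perp k}=0,$$

with deterministic $\varrho^k_x$. We list first all the $\Delta_x^k$, in the order of $k$, and then all the $\Delta^{\perp k}_x$, in the same order. For one spin, assign to step $k$ the variables $\eta^k,\eta'^k$, the bridges, and the $g$'s produced by the vectors of step $k-1$. Then $\Delta^k$ and $\Delta^{\perp k}$ are martingale differences for the same filtration, which gives the required orthogonality.

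With this order, the first replica does not depend on $\eta'$ or on $J'_{\rm out}$. The vector $m^k=M_{s_k}$ depends on $\eta$ only through $\eta^1,\dots,\eta^{k-1}$. Likewise $m'^k=M'_{s_k}$ depends on $\eta'$ only through its first $k-1$ steps. Finally, we draw the entries of $\sigma$ and $\sigma'$ independently, with means $M_{T_1}$ and $M'_{T_1}$.

**5. Compute the free energies.** For any configuration $\sigma$, consider the terms

$$\beta\zeta_k\,\eta^k_x\cdot(\sigma_x-m_x^k)-\tfrac12\beta^2\zeta_k^2\,\|\sigma_x-m^k_x\|^2 . \tag{32}$$

Let $\mathcal L(\sigma)$ be their sum over all $(x,k)$, and $\mathcal L_p(\sigma)$ their sum over the pinned pairs. Let $\mathcal L'_f(\sigma)$ be the sum over the remaining pairs, with $\eta',m'$ in place of $\eta,m$. For fixed $\sigma$, the exponential of each sum is the density of a predictable shift of the corresponding noise.

Replacing the final magnetizations by spins changes the mean energies only through the diagonals of $J$ and $J'$, hence by $o(z)$. By (30), (31) and the martingale property, the energy $H'(\sigma')$ and the linear terms of $\mathcal L_p(\sigma')+\mathcal L_f'(\sigma')$ together contribute, per spin and step,

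$$\beta\sqrt\delta\;\mathsf E[\Delta_x'^k\xi^\circ]=\beta^2\,\mathsf E[\xi^\circ\xi']\int_{s_k}^{s_k+\delta}\chi .$$

For the quadratic terms we have

$$\mathsf E(\sigma'-m'^k)^2=1-\Gamma(s_k),\qquad\mathsf E(\sigma'-m^k)^2=1-\Gamma(s_k)+\mathsf E(M_{s_k}-M'_{s_k})^2 .$$

The computation for the first replica is the same, with $\xi^\circ=\xi'=\xi$. Therefore

$$z^{-1}\mathbb E[H(\sigma)+\mathcal L(\sigma)]\to|\Lambda|\mathcal P_*, \tag{33}$$

$$z^{-1}\mathbb E[H'(\sigma')+\mathcal L_p(\sigma')+\mathcal L'_f(\sigma')]\to|\Lambda|\mathcal P_*-\beta^2\mathcal C . \tag{34}$$

Here

$$\mathcal P_*=\beta^2\int_0^{T_1}\chi-\frac{\beta^2}2\sum_k\zeta_k^2\big(1-\Gamma(s_k)\big),$$

which tends to $\mathcal P$ as $\delta\to0$ and then $T_1\to\infty$, by (15). The cost is

$$\mathcal C=\sum_{(x,k)\ \rm pinned}\Big[(1-\mathsf E\xi^\circ\xi')\int_{s_k}^{s_k+\delta}\chi+\frac{\zeta_k^2}2\,\mathsf E(M_{s_k}-M'_{s_k})^2\Big]. \tag{35}$$

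**6. Compare with equilibrium.** Define

$$Y_x=\sum_{k:\,s_k<T_x}\beta\zeta_k\big(\eta^k_x+\beta\zeta_km_x^k\big),$$

and let $\nu^*$ be the law of $(J,\sigma,Y)$ in the construction.

Consider a second law, in which $\sigma$ is drawn from $G_J$ and $\eta$ is then drawn with density $e^{\mathcal L(\sigma)}$. Under it, the vectors $\eta^k-\beta\zeta_k(\sigma-m^k)$ are independent standard Gaussians. So $(J,\sigma,Y)$ has exactly the law $\nu$. The density of the construction relative to this second law is at most $1/(G_J(\sigma)e^{\mathcal L(\sigma)})$. By (16) and (33),

$$\limsup z^{-1}D(\nu^*\|\nu)\le|\Lambda|(\mathcal P-\mathcal P_*). \tag{36}$$

Next, $\mathcal L_p(\sigma)-Y\cdot\sigma$ does not depend on $\sigma$. Hence

$$\mathbb E_{\nu^*}\Psi=\mathbb E\ln\langle e^{\mathcal L_p}\rangle_J-\mathbb E\ln\langle e^{\mathcal L_p}\rangle_{J'} .$$

The first term is nonpositive by Jensen's inequality, because $e^{\mathcal L_p(\sigma)}$ has mean one over $\eta$ for each fixed $\sigma$.

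For the second term, condition on everything except $\eta'$ and the final draw of $\sigma'$. This fixes $J'$ and the function $\mathcal L_p$. Compare the law of $(\sigma',\eta')$ with the probability measure whose density, relative to counting measure times Gaussian measure, is

$$G_{J'}(\sigma')\,e^{\mathcal L_p(\sigma')+\mathcal L'_f(\sigma')}\big/\langle e^{\mathcal L_p}\rangle_{J'} .$$

The relative entropy is nonnegative, so

$$\mathbb E\ln\langle e^{\mathcal L_p}\rangle_{J'}\ge\mathbb E[H'(\sigma')+\mathcal L_p(\sigma')+\mathcal L'_f(\sigma')]-\mathbb E\ln Z .$$

Insert (34) and (36) in (28) and (29). Let $z\to\infty$, then $\delta\to0$, and then $T_1\to\infty$. The cost $\mathcal C$ does not depend on $T_1$, and we conclude that

$$\limsup_{z\to\infty}\frac{I_z}z\le\beta^2\limsup_{\delta\to0}\mathcal C+|W|\,e^{(1-T_0)/2}. \tag{37}$$

## 6. Cost of a Moving Front

We now pin the sites inside a cube whose radius $r(s)$ shrinks with time.

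**1. Define the front.** Let $r$ be smooth and decreasing on $[0,T_0]$, with $r(0)\le R$ and $r(T_0)\ge\ell$. Extend it to $\mathbb R$ along its tangents at the endpoints. Put $\varepsilon=|r'|^{-2/3}$, and assume that

$$0\le\varepsilon'\le\frac1{10},\qquad\varepsilon\le\frac1{4\beta^2}. \tag{38}$$

Choose $T_x$ so that $(x,k)$ is pinned exactly when $s_k<T_0$ and $|x|<r(s_k)$. Define

$$b^2=1-\Gamma',\qquad p=\sqrt{\varepsilon+b^2},\qquad\omega=\frac{\varepsilon^{3/2}}p\le\varepsilon,\qquad\Omega(s)=\int_0^s\frac{dw}{\omega(w)},$$

with $b=0$ at negative times. The front has width $1/p$ in space and $\omega$ in time. By the Lemma, $b^2$ and $p^2$ are nondecreasing and Lipschitz, and $p\le2$.

Let $e_1,\dots,e_{2d}$ be the signed coordinate vectors. For $x\in\Lambda_R$ set

$$F_x(s)=\sum_{j=1}^{2d}e^{-A_j},\qquad A_j=\Omega(w_j)-\Omega(s),\qquad w_j=r^{-1}(x\cdot e_j). \tag{39}$$

The function $F_x$ increases with $s$, and it is at least $1$ when $|x|\ge r(s)$. Hence $\psi_x(s)\le F_x(s)$ for all $x\in\Lambda_R$ and $s<T_0$.

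Let $s\le w$ and $A=\Omega(w)-\Omega(s)$. By (38), $d\varepsilon/d\Omega\le\varepsilon/10$. It follows that

$$\varepsilon(w)\le e^{A/10}\varepsilon(s),\qquad w-s\le10\,e^{A/10}\varepsilon(s),\qquad p(w)^2\le b(s)^2+Ce^{A/10}\varepsilon(s). \tag{40}$$

We also have $w-s\le\varepsilon(w)A$.

**2. Bound the separation of the replicas.** Consider a spin at $x\in\Lambda_R$ and a time $s<T_0$. Since $0\le\Phi''\le1$,

$$\frac{d}{ds}\mathsf E(X-X')^2\le2\beta^2\,\mathsf E(X-X')^2+2\beta^2\psi_x .$$

For $s'\le s$ we have $F_x(s')\le F_x(s)e^{-(s-s')/\varepsilon(s)}$. Gronwall's inequality and (38) then give $\mathsf E(X_s-X'_s)^2\le C\varepsilon(s)F_x(s)$.

The rate of separation of the magnetizations is

$$\Upsilon_x:=\frac12\frac d{ds}\mathsf E(M-M')^2=\frac{\beta^2}2\mathsf E\big[\Phi''(X)-\Phi''(X')\big]^2+\psi_x\,\beta^2\,\mathsf E\big[\Phi''(X)\Phi''(X')\big].$$

Since $\Phi'''$ is bounded and $\psi_x\le1$, we obtain

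$$\Upsilon_x\le(\Gamma'+C\varepsilon)F_x,\qquad\Upsilon_x\le\Gamma' . \tag{41}$$

The geometric mean of these two bounds, with (14), gives $\Upsilon_x(s')\le Ce^{-s'/4}\sqrt{F_x(s')}$. Integrate this over $s'\le s$ in the variable $A=\Omega(s)-\Omega(s')$. By (40), $\omega(s')\le Ce^{A/20}\omega(s)$. Also $s-s'\le A/4$ and $F_x(s')=e^{-A}F_x(s)$. Therefore

$$\mathsf E(M_s-M'_s)^2\le Ce^{-s/4}\,\omega(s)\sum_je^{-A_j/2}. \tag{42}$$

**3. Bound the steering.** Let $(x,k)$ be pinned, let $s=s_k$, and take $\delta\le\varepsilon(0)$. All the $A_j$ are then positive. For $k=1$ there is no steering. For $k\ge2$, all neighbours of $x$ lie in $\Lambda_R$, so (31) and (41) give

$$\psi^\circ=\sum_yK_{xy}\,\frac1\delta\int_{s-\delta}^s\Upsilon_y\le\big(1-b(s)^2+C\varepsilon(s)\big)\sum_yK_{xy}F_y(s). \tag{43}$$

The function $\Omega\circ r^{-1}$ has derivative $-p$, and its second derivative is bounded by $C\omega\le C\varepsilon$. Over one lattice spacing $\Omega$ changes by at most $2$, so $\varepsilon$ changes by a bounded factor. The kernel $K$ therefore multiplies the $j$-th term of (39) by at most

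$$1+\kappa\big(2\cosh p(w_j)-2\big)+C\varepsilon(w_j)\le1+p(w_j)^2+C\varepsilon(w_j)\le1+b(s)^2+Ce^{A_j/10}\varepsilon(s).$$

Inserting this in (43), and using $(1-b^2)(1+b^2)\le1$, we find

$$\psi^\circ-F_x(s)\le C\varepsilon(s)\sum_je^{-9A_j/10}.$$

The angles that $\xi^\circ$ and $\xi'$ make with $\xi$ lie in $[0,\pi/2]$. On this interval $\sqrt{1-\cos\vartheta}$ has derivative at least $1/2$. Hence

$$1-\mathsf E\xi^\circ\xi'\le2\big(\sqrt{\psi^\circ}-\sqrt{F_x}\big)_+^2\le\frac{2(\psi^\circ-F_x)_+^2}{F_x}\le C\varepsilon(s)^2\sum_je^{-4A_j/5}, \tag{44}$$

where the last step is the Cauchy-Schwarz inequality.

**4. Sum over the lattice.** For $k\ge2$, the monotonicity of $\Gamma'$ gives $\zeta_k^2\le\delta\,b(s_k)^2$. The terms with $k=1$ in (35) vanish. Both $\varepsilon^2$ and $b^2\omega$ are at most $p\,\varepsilon^{3/2}=p/|r'|$. By (14), (42) and (44), a pinned pair thus contributes to (35) at most

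$$C\delta\,e^{-s/4}\,\frac{p(s)}{|r'(s)|}\sum_je^{-A_j/2},\qquad s=s_k .$$

Since $p$ is nondecreasing, $A_j\ge p(s)\,(r(s)-x\cdot e_j)$. The sum of $e^{-A_j/2}$ over $|x|<r(s)$ is therefore at most $Cr(s)^{d-1}/p(s)$. The width of the front cancels, and (37) becomes

$$\limsup_{z\to\infty}\frac{I_z}z\le C\int_0^{T_0}e^{-s/4}\,\frac{r(s)^{d-1}}{|r'(s)|}\,ds+|W|\,e^{(1-T_0)/2}. \tag{45}$$

**5. Choose the motion.** For $d\ne2$, take

$$r(s)=3\ell-\ell\arctan s,\qquad T_0=1+4\ln\ell .$$

On $[0,T_0]$ we have $\varepsilon=((1+s^2)/\ell)^{2/3}$ and $0\le\varepsilon'\le\varepsilon$. Thus (38) holds for large $\ell$, and (45) is at most $C\ell^{d-2}$. For bounded $\ell$, the same estimate follows from $I_z\le z|W|\ln2$. This is the required bound for $d\ge3$.

For $d=1$, we use that $I_z$ increases with the window. Applying the last estimate with $\lfloor R/3\rfloor$ in place of $\ell$ gives $C/R$.

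For $d=2$, put $\Theta=\ln(R/\ell)\ge\ln3$ and take

$$r(s)=R\exp\Big(-\frac\Theta2\arctan s\Big),\qquad T_0=1+4\ln R .$$

On $[0,T_0]$ we have $r\ge\max(\ell,R^{1/5})$ and $r/|r'|=2(1+s^2)/\Theta$. Moreover $\varepsilon\le C(\ln R)^{4/3}R^{-2/15}$ and $0\le\varepsilon'\le(1+\Theta)\varepsilon$. So (38) holds for large $R$, and (45) is at most $C/\Theta+C\ell^2/R^2\le C/\Theta$. Bounded $R$ is again covered by $I_z\le z|W|\ln2$.

By (6), this proves the upper bound in (7) and completes the proof of the theorem. ∎

## 7. Conclusion

For the zero-field model (1), (2), at every $\beta>1$ and with $z\to\infty$ taken first, we showed that the complexity of the metastate divided by $z$ is comparable to a capacity. For $d\ge3$ it is of order $\ell^{d-2}$, uniformly in the distance $R\ge3\ell$ at which the couplings are resampled. For $d\le2$ it vanishes as $R\to\infty$, at the rates (6). Both bounds hold for the exact Gibbs measure.

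For $d\ge3$ the result lies one power of $\ell$ below the surface bound of [9]. It lies two powers above the high-dimensional estimate of [7]. It does not contradict the $1/p^4$ propagator of [3], which describes small fluctuations of the overlap near zero. Specifying a state in a window requires an overlap of order one there with a fixed equilibrium configuration. By (25), such a profile costs at least a Dirichlet energy.

We have not proved that $I_z/z$ converges, and the two constants in (7) differ. The proof also says nothing about the limit $\ell\to\infty$ at fixed $z$. The theorem suggests that the exponent $d-2$ persists there in high dimensions, and this remains open.
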